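# Koopman Theory and Sample Error in Approximation Spaces: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman theory represents a dynamical system by the Perron–Frobenius and Koopman operators $\mathcal P$ and $\mathcal U$. The main theorem of Kurdila and Bobade bounds the error of a sample-based estimate of $\mathcal P$ by an approximation error plus a sample error, outside an exponentially small set of bad samples. This paper gives a short proof that quotes no concentration inequality. Its one nontrivial step is the convexity of $v\mapsto\cosh\sqrt v$. The argument improves the constant and removes the dimension of the approximant space from the probability bound. It also corrects the norm that defines the bad set, since the printed choice fails on a two-point example. The companion rates for mixing chains and for Extended Dynamic Mode Decomposition (EDMD) follow from a single variance estimate.

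**Key words.** Koopman theory, approximation spaces, sample error, strong mixing

## 1. Introduction

Data-driven models of nonlinear dynamics are often built by estimating a linear operator from observations. For a Markov chain with transition density $p$ relative to a measure $\mu$ on $\Omega$, one such operator is

$$(\mathcal Pf)(y)=\int_\Omega p(y,x)f(x)\,\mu(dx),\tag{1.1}$$

and another is its adjoint $\mathcal U$. Kurdila and Bobade [10] obtained rates of convergence for estimates of these operators, with priors given by linear approximation spaces. Later finite-sample analyses include [8, 16]. We return to the central result of [10], Theorem 8.1, which combines the approximation and sample errors, and prove it from first principles.

### 1.1. Types of Approximation Problems

As in [10], we distinguish three problems. If $p$ and $\mu$ are known, the only error comes from projecting onto a finite dimensional space. If $p$ is known and $\mu$ is not, the integral in (1.1) is replaced by a sample mean. This is the setting of the main theorem. If neither is known, the operator is fitted to input-output pairs, as in EDMD.

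### 1.2. Approach and Philosophy

The difficulty in the main theorem is a tail bound for a mean of random vectors in a Hilbert space. Already for $p\equiv1$, the bound on the bad set is an inequality of this kind for evaluation functionals. The proof in [10] imports it from Rosasco, Belkin and De Vito [19], who in turn rely on the inequality of Pinelis; see [17, Theorem 3.5]. We know of three routes to such a bound.

- Pinelis [17] differentiates $\cosh\|s+td\|$ twice in $t$ and integrates a differential inequality. A Hilbert space variant appears in [11].
- Kallenberg and Sztencel [9] construct a planar martingale with the same norms. Juškevičius and Šileikis [7] use this reduction to obtain, among finer results, the product bound (4.5) below.
- The method of bounded differences [12] forms the Doob martingale of the norm, applies the scalar Azuma–Hoeffding inequality, and estimates the expected norm separately.

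Our proof needs no differential inequality, dimension reduction or auxiliary martingale. We apply the chord argument of the scalar case directly to the *squared* norm, which is bounded by an affine function of the increment. The vector inequality then takes two lines and an iteration, as the scalar one does.

The inequality itself is not new, and the chord argument is due to Hoeffding [5] and Azuma [1]. Convexity of $F(\sqrt v)$, written as $tF''(t)\ge F'(t)$, is the condition used by McMahan and Orabona [13] and Orabona and Pál [15] to reduce online learning in Hilbert space to one dimension. We have not seen these ideas combined as they are below, although so short an argument may be folklore. The representation of an empirical operator as a mean of rank-one operators follows [19].

## 2. Overview of Primary Results

### The case when $p$ and $\mu$ are known

The approximation error is $O(\lambda_j^{r/2})$. The argument is the standard one, also used in [10], and is given in Section 3.

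### The case when $p$ is known but $\mu$ is unknown

Theorem 8.1 of [10] asserts that, for $m$ independent samples,

$$\|\mathcal Pf-\mathcal P_{j,z}f\|_U\lesssim(\lambda_j^{r/2}+\epsilon)\,\|f\|_{A^{r,2}_\lambda(U)}$$

outside a set of samples that does not depend on $f$ and has probability at most

$$AC(\epsilon,j)=\min\Big\{1,\ 2\exp\Big(-\frac{m\epsilon^2}{16\,\bar p^{\,2}j}\Big)\Big\},\qquad \bar p=\sup|p|.$$

Theorem 4.1 proves this under the same hypotheses, with $8$ in place of $16j$ and with one exceptional set for all $j$.

The description of that set needs a correction. In [10] it is defined through the Hilbert–Schmidt norm of $\mathcal P_j-\mathcal P_{j,z}$ on $U=L^2_\mu(\Omega)$. But $\mathcal P_{j,z}$ involves point values, so it is generally not an operator on $U$. Even when it is, the probability bound for that set can fail (Example 1). We therefore take the domain of the operator to be $A^{r,2}_\lambda(U)$, the space in which $f$ is measured. This leaves the error estimate unchanged.

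The mean square bounds in [10, Corollary 8.2 and Theorem 8.3] have sample errors $j/m$ and $j/e(m)$, where $e(m)\le m$ is an effective number of samples. Corollary 4.2 and Theorem 4.3 replace both by $1/m$.

### The case when $p$ and $\mu$ are unknown

Theorem 4.4 gives the mean square rate for piecewise constant EDMD that [10] draws from the learning theory literature. Here the sample error bound does grow with the dimension.

### 2.1. Notation and Basic Definitions

Let $\mu$ be a Borel probability measure on a compact set $\Omega\subset\mathbb R^d$, and let $U=L^2_\mu(\Omega)$. All spaces are real. The kernel $p$ is Borel with $0<\bar p<\infty$, so the operator (1.1) has norm at most $\bar p$ on $U$. For a sample $z=(x_1,\dots,x_m)$ and orthogonal projections $\Pi_j$ on $U$, set

$$\mathcal P_zf=\frac1m\sum_{\ell=1}^m f(x_\ell)\,p(\cdot,x_\ell),\qquad \mathcal P_j=\Pi_j\mathcal P,\qquad \mathcal P_{j,z}=\Pi_j\mathcal P_z.$$

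These are the estimates of [10, Section 8.1]. By orthogonality,

$$\|\mathcal Pf-\mathcal P_{j,z}f\|_U^2=\|(I-\Pi_j)\mathcal Pf\|_U^2+\|\Pi_j(\mathcal P-\mathcal P_z)f\|_U^2.\tag{2.1}$$

For a separable Hilbert space $A$ with orthonormal basis $\{e_k\}$, the Hilbert–Schmidt operators from $A$ to $U$ form a separable Hilbert space $S^2(A,U)$ with $\|T\|^2=\sum_k\|Te_k\|_U^2$. This norm dominates the operator norm, and the two agree on operators of rank one.

## 3. Spectral Approximation Spaces $A^{r,2}_\lambda(U)$

Let $\{u_i\}$ be orthonormal in $U$, let $\lambda_1\ge\lambda_2\ge\dots>0$, and fix $r>0$. In [10] the pairs $(\lambda_i,u_i)$ come from a positive definite kernel. Let $\Pi_j$ project onto $A_j=\operatorname{span}\{u_1,\dots,u_j\}$. All we use about $A=A^{r,2}_\lambda(U)$ is that it is a separable Hilbert space of continuous functions with

$$\sum_i\lambda_i^{-r}(f,u_i)_U^2\le\|f\|_A^2,\qquad \sup_{x\in\Omega}|f(x)|\le\kappa\|f\|_A.\tag{3.1}$$

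The first inequality comes from the definition of the space. The second is the embedding $A\hookrightarrow C(\Omega)$ assumed in [10, Section 8.1], with constant $\kappa>0$.

Suppose, as in that section, that $\mathcal P=\sum_ip_i\,u_i\otimes u_i$. Then $|p_i|\le\bar p$, and hence

$$\|(I-\Pi_j)\mathcal Pf\|_U^2=\sum_{i>j}p_i^2(f,u_i)_U^2\le\bar p^{\,2}\lambda_j^r\,\|f\|_A^2.\tag{3.2}$$

## 4. Approximations when $\mu$ is Unknown

### 4.1. Approximation from Independent States

**Theorem 4.1.** *In the setting of Section 3, let $x_1,\dots,x_m$ be independent with law $\mu$. For $\epsilon>0$ define the set of bad samples*

$$\mathcal B(\epsilon,j)=\big\{z:\ \|\mathcal P_j-\mathcal P_{j,z}\|_{S^2(A,U)}>\kappa\epsilon\big\}.$$

*Then for every $z\notin\mathcal B(\epsilon,j)$ and every $f\in A$,*

$$\|\mathcal Pf-\mathcal P_{j,z}f\|_U\le\big(\bar p\,\lambda_j^{r/2}+\kappa\epsilon\big)\|f\|_A.\tag{4.1}$$

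*Moreover,*

$$\Pr\Big(\bigcup_{j\ge1}\mathcal B(\epsilon,j)\Big)\le2\exp\Big(-\frac{m\epsilon^2}{8\bar p^{\,2}}\Big).\tag{4.2}$$

*In particular, $\Pr(\mathcal B(\epsilon,j))\le AC(\epsilon,j)$.*

We record the bound in expectation before proving both statements.

**Corollary 4.2.** *Under the same hypotheses,*

$$\mathbb E\sup_{\|f\|_A\le1}\|\mathcal Pf-\mathcal P_{j,z}f\|_U^2\le\bar p^{\,2}\Big(\lambda_j^r+\frac{\kappa^2}{m}\Big).$$

*Proof of Theorem 4.1.* The estimate (4.1) follows at once from (2.1) and (3.2).

For (4.2), write $H=S^2(A,U)$ and let $\xi(x)\in H$ be the operator $f\mapsto\kappa^{-1}f(x)\,p(\cdot,x)$. It has rank at most one, so $\|\xi(x)\|_H\le\bar p$ by (3.1). Its matrix entries are Borel functions of $x$, and Fubini's theorem gives $\mathbb E\,\xi(x_\ell)=\mathcal P/\kappa$. The vectors $d_\ell=\xi(x_\ell)-\mathcal P/\kappa$ are therefore independent, with mean zero and norm at most $2\bar p$. Since $\Pi_j$ is a contraction, for every $j$ we have

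$$\|\mathcal P_j-\mathcal P_{j,z}\|_H\le\|\mathcal P-\mathcal P_z\|_H=\kappa\Delta,\qquad \Delta:=\frac1m\|d_1+\dots+d_m\|_H.\tag{4.3}$$

It remains to bound $\Pr(\Delta>\epsilon)$. Fix $s\in H$, put $t=\|s\|_H$, and let $d$ be a random vector with $\mathbb Ed=0$ and $\|d\|_H\le b$, where $b>0$. Define

$$\theta=\frac12+\frac{(s,d)_H}{2tb},$$

with $\theta=\frac12$ if $s=0$. Then $0\le\theta\le1$, $\mathbb E\theta=\frac12$, and

$$\|s+d\|_H^2\le t^2+b^2+2(s,d)_H=\theta\,(t+b)^2+(1-\theta)(t-b)^2.$$

The function $\cosh\sqrt v=\sum_{k\ge0}v^k/(2k)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations gives

$$\mathbb E\cosh\|s+d\|_H\le\tfrac12\cosh(t+b)+\tfrac12\cosh(t-b)=\cosh\|s\|_H\,\cosh b.\tag{4.4}$$

Let $\tau>0$. By independence we may integrate out $\tau d_m,\dots,\tau d_1$ one at a time, using (4.4) with $b=2\tau\bar p$. Since $\cosh b\le e^{b^2/2}$,

$$\mathbb E\cosh(\tau m\Delta)\le\big(\cosh 2\tau\bar p\big)^m\le e^{2m\tau^2\bar p^{\,2}}.\tag{4.5}$$

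Markov's inequality and $\cosh u\ge e^u/2$ now give $\Pr(\Delta>\epsilon)\le2\exp(2m\tau^2\bar p^{\,2}-m\tau\epsilon)$. The choice $\tau=\epsilon/(4\bar p^{\,2})$ proves (4.2). ∎

*Proof of Corollary 4.2.* The cross terms in $\mathbb E\Delta^2$ vanish, so

$$\mathbb E\Delta^2=\frac1m\,\mathbb E\|d_1\|_H^2\le\frac1m\,\mathbb E\|\xi(x_1)\|_H^2\le\frac{\bar p^{\,2}}m.$$

Combine this with (2.1), (3.2) and (4.3). ∎

The proof of (4.2) used only the bound on $p$ and the second inequality in (3.1). It therefore applies also to nonsymmetric kernels and to any orthogonal projections, including those onto wavelet spaces. In those settings only the estimate of the first term in (2.1) changes.

> **Example 1 (The norm in the definition of the bad set).** Let $\Omega=\{0,1\}$ with $\mu(\{1\})=q=10^{-3}$. Put
> $$u_1=1,\qquad u_2=\frac{1_{\{1\}}-q}{\sqrt{q(1-q)}}.$$
> These are the orthonormal eigenfunctions of the positive definite kernel $u_1\otimes u_1+\frac12u_2\otimes u_2$. Take $p\equiv1$, so that $\mathcal P=u_1\otimes u_1$, and take $j=2$ and $m=1$. All hypotheses of [10, Theorem 8.1] hold.
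>
> Here $\mathcal P_2u_2=0$, while $\mathcal P_{2,z}u_2$ is the constant $u_2(x_1)$. With probability $10^{-3}$ we have $x_1=1$, and then
> $$\|\mathcal P_2-\mathcal P_{2,z}\|_{S^2(U,U)}\ge\sqrt{999}>30.$$
> However, $AC(30,2)=2e^{-900/32}<10^{-11}$. So the probability bound is false for the bad set as printed.
>
> The $U$-norm can be kept if the operators are restricted to $A_j$ and $\sum_{i\le j}u_i(x)^2\le2j$ for all $x$, as holds for the trigonometric system. Indeed, apply (4.2) with $A=(A_j,\|\cdot\|_U)$, $\kappa=\sqrt{2j}$, and $\epsilon/\kappa$ in place of $\epsilon$. The resulting bound is exactly $AC(\epsilon,j)$.

### 4.2. Approximation along a Sample Path

Let $(z_\ell)$ be a stationary sequence. Its mixing coefficient $\alpha(n)$ is the supremum of $|\operatorname{Cov}(1_E,1_F)|$ over all $k$, events $E$ determined by $(z_\ell)_{\ell\le k}$, and events $F$ determined by $(z_\ell)_{\ell\ge k+n}$. Stationarity is implicit in [10, Theorem 8.3], which quotes a concentration inequality for stationary sequences from [14]. We prove the error bound of that theorem directly, and neither use nor reprove the quoted inequality.

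Let $h$ be Borel with $|h|\le M$, and put $\sigma^2=\mathbb E\,h(z_1)^2$. Writing $h=-M+\int_{-M}^M1_{\{h>u\}}\,du$ in both arguments of the covariance gives

$$|\operatorname{Cov}(h(z_k),h(z_{k+n}))|\le4M^2\alpha(n).$$

This is Ibragimov's inequality [6], with a standard proof; see [18]. The covariance is also at most $\sigma^2$ in absolute value, by Cauchy–Schwarz. Expanding the variance yields

$$\operatorname{Var}\Big(\frac1m\sum_{\ell=1}^mh(z_\ell)\Big)\le\frac1m\Big(\sigma^2+2\sum_{n\ge1}\min\{\sigma^2,4M^2\alpha(n)\}\Big).\tag{4.6}$$

**Theorem 4.3.** *In the setting of Section 3, let $(x_\ell)$ be stationary with marginal $\mu$ and summable mixing coefficients. Then for every $f\in A$,*

$$\mathbb E\|\mathcal Pf-\mathcal P_{j,z}f\|_U^2\le\bar p^{\,2}\Big(\lambda_j^r+\frac{\kappa^2}{m}\Big(1+8\sum_{n\ge1}\alpha(n)\Big)\Big)\|f\|_A^2.$$

*Proof.* For fixed $y$, the number $(\mathcal P_zf)(y)$ is the sample mean of $h=p(y,\cdot)f$, and its expectation is $(\mathcal Pf)(y)$. Apply (4.6) with $\sigma\le M=\bar p\,\kappa\|f\|_A$ and integrate over $y$. This bounds $\mathbb E\|(\mathcal P-\mathcal P_z)f\|_U^2$, and (2.1) and (3.2) finish the proof. ∎

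In this setting $\mathcal U=\mathcal P$. The coefficients $\alpha(n)\le ae^{-bn^c}$ assumed in [10] are summable, and $1/m\le j/e(m)$. Thus Theorem 4.3 contains the bound $\lambda_j^r+j/e(m)$ stated there.

### 4.3. The Case of Unknown $p$: Error Bounds for EDMD

Let $\mathbb P(dy,x)$ be any transition kernel, possibly deterministic, and set $(\mathcal Uf)(x)=\int f(y)\,\mathbb P(dy,x)$. Let $z_\ell=(x_\ell,y_\ell)$ be stationary with law $\mathbb P(dy,x)\mu(dx)$ and summable mixing coefficients $\alpha(n)$.

Now let $A_j$ be spanned by the indicators of a partition of $\Omega$ into $n_j$ Borel cells, and let $\Pi_j$ be the $U$-orthogonal projection onto $A_j$. For $f\in A_j$, the estimate $\mathcal U^{edmd}_{j,z}f$ is the least squares fit from $A_j$ to the data $(x_\ell,f(y_\ell))$ with coefficient vector of least norm. Its value $\hat c_Q$ on a cell $Q$ is thus the average of $f(y_\ell)$ over the indices with $x_\ell\in Q$, and is zero if there are none.

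**Theorem 4.4.** *Let $f\in A_j$ with $|f|\le M$, and put $L_m=1+2\sum_{n\ge1}\min\{1,4m\alpha(n)\}$. Then*

$$\mathbb E\|\mathcal Uf-\mathcal U^{edmd}_{j,z}f\|_U^2\le\|(I-\Pi_j)\mathcal Uf\|_U^2+4M^2L_m\,\frac{n_j}m.$$

*Proof.* Discard the cells of measure zero, and let $c_Q$ be the $\mu$-average of $\mathcal Uf$ on $Q$. By orthogonality, it suffices to show for each cell that

$$\mu(Q)\,\mathbb E(\hat c_Q-c_Q)^2\le4M^2L_m/m.\tag{4.7}$$

Since $|\hat c_Q|,|c_Q|\le M$, this is clear when $\mu(Q)<1/m$.

Otherwise, let $F$ and $N$ be the sample means of $1_Q(x)f(y)$ and $1_Q(x)$. Then $\mathbb EF=c_Q\mu(Q)$, $\mathbb EN=\mu(Q)$, and $F=\hat c_QN$, even when $N=0$. Hence

$$\mu(Q)(\hat c_Q-c_Q)=(F-\mathbb EF)-\hat c_Q\,(N-\mathbb EN).\tag{4.8}$$

Apply (4.6) with $\sigma^2\le M^2\mu(Q)$ and use $m\mu(Q)\ge1$. Both $\operatorname{Var}F$ and $M^2\operatorname{Var}N$ are then at most $M^2\mu(Q)L_m/m$. The right side of (4.8) therefore has mean square at most $4M^2\mu(Q)L_m/m$, which gives (4.7). ∎

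Identity (4.8) is the usual treatment of a ratio estimator in kernel regression; see [3].

For dyadic cells in $\Omega\subset\mathbb R$ we have $n_j\lesssim2^j$. Assume that $\|(I-\Pi_j)\mathcal Uf\|_U\lesssim2^{-rj}$, which is what the prior $\mathcal Uf\in A^{r,2}(U)$ provides. Choosing $2^j\approx(m/L_m)^{1/(2r+1)}$ gives

$$\mathbb E\|\mathcal Uf-\mathcal U^{edmd}_{j,z}f\|_U^2\lesssim(L_m/m)^{2r/(2r+1)}.$$

For independent pairs $L_m=1$, and this is the classical rate for partitioning estimates [4, Chapter 4].

Along a stationary chain with coefficients at most $ae^{-bn^c}$, the pairs $(x_\ell,x_{\ell+1})$ obey the same bound with the lag shifted by one. For $n\ge(2b^{-1}\log m)^{1/c}$ we have $me^{-bn^c}\le e^{-bn^c/2}$, so $L_m\lesssim(\log m)^{1/c}$ for $m\ge2$. The effective number of samples in [10] satisfies $e(m)\approx m^{c/(c+1)}$ for large $m$, so $L_m/m\lesssim1/e(m)$. Thus Theorem 4.4 contains and improves the rate $(\log e(m)/e(m))^{2r/(2r+1)}$. In [10] that rate is printed without the square on the norm. We read it as a mean square rate, as in its source [2].
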